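# Exact depth and data requirements for deadbeat observers of higher-order LTI systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this letter, we determine the exact worst-case depth at which a finite-window test decides whether a system of higher-order linear difference equations admits a deadbeat observer (DBO). For $q_2$ estimated variables and minimal row degrees $\nu_1\ge\nu_2\ge\cdots$, this depth is $\nu_1+\dots+\nu_{q_2}+\max\{\nu_{q_2+1}-1,0\}$. It never exceeds the order $n$, whereas the previous threshold was $2n$. Next, for noise-free data and known order and input cardinality, we remove the richness assumption on the data. We characterise the finite datasets for which every explaining system, controllable or not, admits a DBO. Finally, we characterise those for which a single DBO serves all these systems, and we construct it.

## I. Introduction

Estimating unmeasured variables from measured ones is a basic task in control, and several recent methods design the estimator from recorded trajectories (see, e.g., [2]–[4]). These methods use first-order models and recorded states. Bharti and Pal [1] treat higher-order difference equations instead, building on the behavioural theory of deadbeat observers (DBOs) in [5], [6]. They prove that the existence of a DBO for a system of order $n$ is decided by its trajectories on the window $[0,2n]$ [1, Theorem 12]. This yields a rank test, provided the data are rich enough to represent those trajectories [1, Theorem 15]. They report that smaller depths always sufficed in simulation, and leave the correct threshold open [1, Remark 13].

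In this letter, we find that threshold and then remove the richness assumption. Two lines of earlier work are relevant.

The first concerns polynomial left inverses. Minimal bases [7] govern the ranks of generalised Sylvester matrices [8]. In channel equalisation this gives the classical length bound for inverting an irreducible, column-reduced matrix [9]. That bound corresponds to our upper bound when all row degrees are equal and there are no zeros at the origin or at infinity. We allow both kinds of zeros and arbitrary row degrees, and prove a matching lower bound.

The second is data informativity [10]. Structural properties are treated with state data in [10], [11], and zero dynamics with input-output data in [12]. Sufficient conditions for prediction without identification are given in [13]. If the data identify the system [14], [15], a DBO can be obtained from the identified model. Our conditions also cover datasets that do not identify it. They use the rank increments of Camlibel and Rapisarda [15] and the idea of a data-driven Hautus test from [10].

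Our contributions are as follows.

- We replace $2n$ by a threshold $\kappa\le n$, which also satisfies $\kappa\le(q_2+1)\ell-1$ for lag $\ell\ge1$. It is the best possible for every list of row degrees compatible with the existence of a DBO (Section III).
- For arbitrary finite noise-free data, with known order and input cardinality, we give a necessary and sufficient condition for all explaining systems to admit a DBO. Explaining systems need not be controllable (Section IV).
- In the same setting, we give a necessary and sufficient condition for a common DBO, and construct one. If every record has at least $n$ samples, we also parametrise all common DBOs with square $Q$ (Section V).

*Notation:* We let $\mathbb N=\{0,1,\dots\}$, $\boldsymbol k=\{0,\dots,k\}$ and $x_+=\max\{x,0\}$. Real polynomials, Laurent polynomials and rational functions form $\mathbb R[\sigma]$, $\mathbb R[\sigma^{\pm1}]$ and $\mathbb R(\sigma)$. The degree of $b/a$ is $\deg b-\deg a$, and the degree of a matrix is the largest degree of an entry. The symbol $\mathrm{col}$ denotes vertical stacking, and $\Im$ the imaginary part. All dimensions are over $\mathbb R$.

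## II. Preliminaries

Let $(\sigma w)(t)=w(t+1)$. We consider behaviours
$$\mathfrak B=\{w=(w_1,w_2)\in(\mathbb R^{q})^{\mathbb N}\mid R_1(\sigma)w_1+R_2(\sigma)w_2=0\},$$
with $q_1\ge1$ measured variables $w_1$, $q_2\ge 1$ relevant variables $w_2$, and $q=q_1+q_2$. For any matrix with $q$ columns, the subscript $2$ denotes the columns acting on $w_2$.

We take $R=[R_1\ \ R_2]\in\mathbb R^{g\times q}[\sigma]$, $g\ge1$, to be *row reduced*: the leading coefficient vectors of its rows $r_1,\dots,r_g$ are linearly independent. The row degrees $\nu_1\ge\dots\ge\nu_g$ depend only on $\mathfrak B$. The order is $n=\sum_i\nu_i$, the lag is $\ell=\nu_1$, and the input cardinality is $m=q-g$ [16]. We put $\nu_i=0$ for $i>g$ and $s_j=\nu_1+\dots+\nu_j$.

We use two standard facts. First, a polynomial row annihilates the kernel of a polynomial matrix if and only if it lies in the row module of that matrix [16]. We write $\mathcal M$ for the row module of $R$. Second, every rational row $x$ satisfies the predictable degree property [7]
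$$\deg(xR)=\max_i(\deg x_i+\nu_i).\tag{1}$$
Consequently, the restriction $\mathfrak B_k$ of $\mathfrak B$ to $[0,k]$ is the solution set of the equations $(r_i(\sigma)w)(t)=0$, $0\le t\le k-\nu_i$.

**Definition 1** ([5], [1]). The system $Q(\sigma)\widehat w_2=P(\sigma)w_1$ is a *DBO* for $\mathfrak B$ if there is $N\in\mathbb N$ with the following property. For every $w\in\mathfrak B$ it has a solution $\widehat w_2$, and every solution agrees with $w_2$ for $t\ge N$. It is *consistent* if $w_2$ is always a solution.

**Definition 2** ([1]). We call $w_2$ *globally reconstructible* if there is $N$ such that $(0,w_2)\in\mathfrak B$ implies $\sigma^Nw_2=0$. For $N\in\boldsymbol k$, we call $w_2$ *$k$-locally $N$-reconstructible* if every $w\in\mathfrak B$ with $w_1=0$ on $[0,k]$ has $w_2(N)=0$.

A polynomial matrix $M$ is *right monomic* if $M(\lambda)$ has full column rank for all $\lambda\in\mathbb C\setminus\{0\}$. Equivalently, $XM=\sigma^NI$ for some polynomial $X$ and some $N$.

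**Proposition 3.**

(a) ([5], [6]; see [1, Proposition 3].) The following are equivalent: a DBO exists; $w_2$ is globally reconstructible; $R_2$ is right monomic.

(b) ([1, Lemma 7], in polynomial form.) The variable $w_2$ is $k$-locally $N$-reconstructible if and only if some polynomial matrix $X$ satisfies
$$XR_2=\sigma^NI,\qquad \deg(XR)\le k.\tag{2}$$
In that case $XR=[-P\ \ \sigma^NI]$ gives a consistent DBO.

We also need the following known property of DBOs (cf. [6]).

**Lemma 4.** If $Q\widehat w_2=Pw_1$ is a DBO for $\mathfrak B$, then $Q$ is right monomic, and $\sigma^N[-P\ \ Q]=XR$ for some polynomial $X$.

*Proof.* Taking $w=0$ shows that every solution of $Q\widehat w_2=0$ vanishes eventually, so $Q$ is right monomic. For $w\in\mathfrak B$ and an estimate $\widehat w_2$, we have $\sigma^N(Qw_2-Pw_1)=Q\sigma^N(w_2-\widehat w_2)=0$. ∎

## III. Exact threshold for local reconstructibility

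In the next two lemmas, $R_2$ is right monomic. Three integers then control the solvability of (2).

- $N^*$ is the least $N$ for which $XR_2=\sigma^NI$ has a polynomial solution.
- $D^*\ge0$ is the least value of $\deg(YR)$ over rational $Y$ with $YR_2=I$. It plays the role of the inherent delay of Sain and Massey [17].
- $\ell_1$ is the degree of a row reduced basis $L$ of $\{f\mid[f\ \ 0]\in\mathcal M\}$, the laws obeyed by $w_1$ alone. The matrix $L$ has $g-q_2$ rows, and we put $\ell_1=0$ if $g=q_2$.

Write $[L\ \ 0]=ZR$ with $Z$ polynomial. The rows of $Z$ form a basis of the left kernel of $R_2$ over $\mathbb R(\sigma)$.

**Lemma 5.** Let $R_2$ be right monomic, $k\ge\ell_1-1$ and $N\in\boldsymbol k$. Then $w_2$ is $k$-locally $N$-reconstructible if and only if $N^*\le N\le k-D^*$.

*Proof.* (Only if) A solution $X$ of (2) gives $N\ge N^*$, and $Y=\sigma^{-N}X$ gives $D^*\le k-N$.

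(If) Choose a polynomial $X$ with $XR_2=\sigma^NI$, and a rational $Y$ attaining $D^*$. Then $X-\sigma^NY=\Gamma Z$ for a rational $\Gamma$. Split $\Gamma=\Gamma_++\Gamma_-$ into its polynomial and strictly proper parts. The polynomial matrix $X'=X-\Gamma_+Z$ satisfies $X'R_2=\sigma^NI$ and
$$X'R=\sigma^NYR+\Gamma_-[L\ \ 0].$$
Hence $\deg(X'R)\le\max\{N+D^*,\ell_1-1\}\le k$. ∎

The next lemma bounds the three integers jointly.

**Lemma 6.** If $R_2$ is right monomic, then
$$N^*+D^*\le s_{q_2},\qquad N^*+D^*+\ell_1\le s_{q_2+1}.$$

*Proof.* For a set $S$ of row indices, put $\nu(S)=\sum_{i\in S}\nu_i$. If $|S|=q_2$, let $\Delta_S$ be the corresponding minor of $R_2$, so that $\deg\Delta_S\le\nu(S)$. The greatest common divisor of these minors is a power $\sigma^h$. Let
$$d=\min\{\nu(S)-\deg\Delta_S\mid\Delta_S\ne0\},$$
attained at $S_0$. Then $h+d\le\deg\Delta_{S_0}+d=\nu(S_0)\le s_{q_2}$.

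Each $\Delta_SI$ is a polynomial left multiple of $R_2$, by the adjugate formula. Bézout's identity therefore gives $N^*\le h$.

Let $Y$ be the inverse of the rows $S_0$ of $R_2$, padded with zero columns. By Cramer's rule, its column $i\in S_0$ has degree at most $\nu(S_0)-\nu_i-\deg\Delta_{S_0}=d-\nu_i$. Thus $D^*\le d$ by (1). This proves the first inequality, and also the second when $g=q_2$.

Let $g>q_2$. For $i\notin S_0$, put $J=S_0\cup\{i\}$. Let $z$ be the polynomial row supported on $J$ with entries $z_j=\pm\Delta_{J\setminus\{j\}}/\sigma^h$, with alternating signs. Laplace expansion gives $zR_2=0$, and (1) gives
$$\deg(zR)\le\nu(J)-d-h\le s_{q_2+1}-d-h.$$
These $g-q_2$ rows $z$ are independent, because each has exactly one nonzero entry outside $S_0$. So, when the rows $zR_1$ are expanded in the basis $L$, every row of $L$ occurs at least once. The predictable degree property of $L$ now gives $\ell_1\le s_{q_2+1}-d-h$. ∎

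Combining the two lemmas gives our first main result.

**Theorem 7.** Define
$$\kappa=\nu_1+\dots+\nu_{q_2}+(\nu_{q_2+1}-1)_+ .\tag{3}$$

(i) Let $k\ge\kappa$. Then $w_2$ is globally reconstructible if and only if it is $k$-locally $N$-reconstructible for some $N\in\boldsymbol k$. In that case, these $N$ are exactly the integers in $[N^*,k-D^*]$.

(ii) For all $q_1,q_2\ge1$, all $g$ with $q_2\le g\le q$, and all $\nu_1\ge\dots\ge\nu_g\ge0$, there is a system with these row degrees in which $w_2$ is globally reconstructible, but is not $k$-locally $N$-reconstructible for any $N\le k<\kappa$.

*Proof.* (i) Local reconstructibility implies global reconstructibility by Proposition 3. Conversely, $\kappa=\max\{s_{q_2},s_{q_2+1}-1\}$, so Lemma 6 gives $k\ge N^*+D^*$ and $k\ge\ell_1-1$. Lemma 5 applies, and its interval is nonempty.

(ii) Write $p=q_2$, $w_1=(y_1,\dots,y_{q_1})$ and $w_2=(z_1,\dots,z_p)$, and put $z_{p+1}=0$.

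*Case $\nu_{p+1}=0$.* Here $\kappa=s_p$. Take the row reduced system
$$\sigma^{\nu_i}z_i=z_{i+1}\quad(1\le i\le p),\qquad y_j=0\quad(1\le j\le g-p).$$
Then $z_1$ is an arbitrary solution of $\sigma^\kappa z_1=0$, independently of $w_1$, and the other $z_i$ are shifts of $z_1$. So $w_2$ is globally reconstructible, while $w_1$ does not determine $z_1(N)$ for any $N<\kappa$.

*Case $\nu_{p+1}\ge1$.* Here $\kappa=s_{p+1}-1$ and $1\le\nu_1\le\kappa$. Put $z_0=y_1$ and take
$$(\sigma-1)^{\nu_i}z_{i-1}=(2-\sigma)^{\nu_i}z_i\quad(1\le i\le p+1),$$
$$\sigma^{\nu_{p+j}}y_j=0\quad(2\le j\le g-p).$$
On the columns $z_0,\dots,z_p,y_2,\dots,y_{g-p}$, the leading coefficients form a unit triangular matrix. So the system is row reduced. Rows $1,\dots,p$ of $R_2$ have minor $\pm(2-\sigma)^{s_p}$, and rows $2,\dots,p+1$ have a power of $\sigma-1$ as minor. These are coprime, so $R_2$ is right monomic.

On polynomial sequences of degree at most $\kappa$, the operator $\delta=\sigma-1$ satisfies $\delta^{\kappa+1}=0$ and $\delta\binom tj=\binom t{j-1}$. On this space define
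$$\theta=(\sigma-1)(2-\sigma)^{-1}=\delta+\delta^2+\dots+\delta^\kappa .$$
Set $z_0(t)=\binom t\kappa$, $z_i=\theta^{s_i}z_0$, and $y_j=0$ for $j\ge2$. Since $\theta^{s_{p+1}}=\theta^{\kappa+1}=0$, this is a trajectory. Its measured part vanishes on $[0,\kappa-1]$.

The expansion of $\theta^{\nu_1}$ in powers of $\delta$ has nonnegative coefficients, and the coefficient of $\delta^\kappa$ is $\binom{\kappa-1}{\nu_1-1}\ge1$. Since $\delta^\kappa z_0=1$, we get $z_1(t)\ge1$ for every $t\in\mathbb N$. Hence every local test with $k<\kappa$ fails. ∎

**Remark 8.** By (3),
$$\kappa\le n,\qquad\text{and}\qquad\kappa\le(q_2+1)\ell-1\quad\text{if }\ell\ge1.$$
Equality holds for the row degrees $(n,0,\dots,0)$ and for $\nu_1=\dots=\nu_{q_2+1}=\ell$, respectively. Thus $n$ is the exact replacement for $2n$ when only the order is known. For one relevant variable and $\ell\ge1$, depth $2\ell-1$ suffices however large $n$ is.

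**Remark 9.** The endpoints in Theorem 7(i) give optimal observers. For any DBO, choosing $w_1=0$ and $\widehat w_2=0$ shows that $\sigma^N$ annihilates $\ker R_2$. So its settling time $N$ is at least $N^*$. If $Q$ is square, Lemma 4 and $Y=\sigma^{-N}Q^{-1}X$ show that its preview $(\deg Q^{-1}P)_+$ is at least $D^*$. The solutions of (2) for $N=N^*$ and for $N=k-D^*$ attain these respective bounds. In particular, for $k\ge\kappa$, a causal DBO (one with $Q^{-1}P$ proper) exists if and only if the test succeeds at $N=k$.

## IV. Data-driven test for reconstructibility

Now $R$ is unknown. We are given a finite set $\mathcal W$ of noise-free records $\widetilde w^j\in\mathfrak B_{T_j}$, of arbitrary lengths. Let $H_k=\mathcal H_k(\mathcal W)$ be the mosaic-Hankel matrix with columns
$$\mathrm{col}(\widetilde w^j(t),\dots,\widetilde w^j(t+k)),\qquad 0\le t\le T_j-k.$$
Let $\mathcal H_k(\mathcal W_1)$ consist of its $w_1$ rows, and $(\mathcal H_k(\mathcal W_2))_N$ of its $w_2(t+N)$ rows.

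**Corollary 10.** Suppose that $\operatorname{colspan}H_k=\mathfrak B_k$ for some $k\ge\kappa$. Then $w_2$ is globally reconstructible if and only if, for some $N\in\boldsymbol k$,
$$\operatorname{rowspan}(\mathcal H_k(\mathcal W_2))_N\subseteq\operatorname{rowspan}\mathcal H_k(\mathcal W_1).$$

*Proof.* The inclusion is equivalent to $\ker\mathcal H_k(\mathcal W_1)\subseteq\ker(\mathcal H_k(\mathcal W_2))_N$. Under the hypothesis, this is $k$-local $N$-reconstructibility. Apply Theorem 7. ∎

Assumption 1 of [1] implies $\operatorname{colspan}H_k=\mathfrak B_k$ for every $k\le n$. So Corollary 10 strengthens [1, Theorem 15]. We now drop the hypothesis on the data altogether, and assume only that $n$ and $m$ are known.

**Definition 11.** A system *explains* $\mathcal W$ if every record is the restriction of one of its trajectories. Let $\Sigma$ be the set of all explaining systems, controllable or not, with order $n$ and input cardinality $m$. The data are *informative for reconstructibility* if $w_2$ is globally reconstructible in every member of $\Sigma$. They are *informative for DBO design* if one DBO serves every member of $\Sigma$.

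Identify $[f^{(0)}\ \cdots\ f^{(k)}]$ with the polynomial row $\sum_if^{(i)}\sigma^i$. Let $\mathcal K_k$ be the left kernel of $H_k$, with $\mathcal K_{-1}=0$. Let $\mathcal K_k^0$ consist of its elements of degree less than $k$. This is the left kernel of $G_k$, the matrix $H_k$ without its last block row. The Hankel structure gives
$$\mathcal K_{k-1}\subseteq\mathcal K_k^0\subseteq\mathcal K_k,\qquad\sigma\mathcal K_k\subseteq\mathcal K_{k+1},\qquad\sigma\mathcal K^0_k\subseteq\mathcal K^0_{k+1}.\tag{4}$$
By the description of $\mathfrak B_k$ following (1), a row reduced $R$ explains the data if and only if
$$r_i\in\mathcal K_{\nu_i}\quad\text{for all }i.\tag{5}$$

The coefficients of $\sigma^k$ in $\mathcal K_k$ form a space of dimension
$$\rho_k=\dim\mathcal K_k-\dim\mathcal K_k^0=q-\operatorname{rank}H_k+\operatorname{rank}G_k.$$
This sequence is nondecreasing and eventually equals $q$. With $g=q-m$, put
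$$\mu=\min\{k\mid\rho_k\ge g\},\qquad\epsilon=\rho_\mu-g,\qquad n_{\min}=\sum_{k\ge0}(g-\rho_k)_+.$$

The next lemma is a constrained version of the minimal order formula in [15, Theorem 8].

**Lemma 12.** Let $\mathcal V_k\subseteq\mathcal K_k$ be subspaces with $\sigma\mathcal V_k\subseteq\mathcal V_{k+1}$. Let $\pi_k$ be the dimension of the space of coefficients of $\sigma^k$ in $\mathcal V_k$. Then $\pi_k$ is nondecreasing. The least order of a row reduced matrix with $g$ rows $r_i\in\mathcal V_{\nu_i}$ is $\sum_k(g-\pi_k)_+$, and this sum is infinite if no such matrix exists. A matrix of least order has exactly $\min\{g,\pi_k\}$ rows of degree at most $k$.

*Proof.* Multiplication by $\sigma$ shows that the coefficient spaces are nested. By row reducedness, at most $\pi_k$ rows have degree at most $k$. Hence
$$\sum_i\nu_i=\sum_{k\ge0}\#\{i\mid\nu_i>k\}\ge\sum_{k\ge0}(g-\pi_k)_+,$$
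with equality exactly in the stated case. To attain the bound when it is finite, select rows from $\mathcal V_0,\mathcal V_1,\dots$ in turn. At each step, extend the leading coefficients to a basis of the current coefficient space, and stop at $g$ rows. ∎

Taking $\mathcal V_k=\mathcal K_k$ shows that $n_{\min}\le n$.

For $\lambda\in\mathbb C\setminus\{0\}$, let $\mathbb F=\mathbb R$ if $\lambda$ is real, and $\mathbb F=\mathbb C$ otherwise. For $0\ne v\in\mathbb F^{q_2}$, call $(\lambda,v)$ *admissible* if $R_2(\lambda)v=0$ for some member of $\Sigma$. By Proposition 3, the data are informative for reconstructibility exactly when no pair is admissible. Define
$$\phi(f)=f_2(\lambda)v\in\mathbb F,\qquad c_k=\dim\phi(\mathcal K_k)-\dim\phi(\mathcal K_k^0).$$

**Lemma 13.** If $n_{\min}<n$, every pair with real $\lambda$ is admissible. If $n_{\min}=n$, a pair is admissible if and only if $c_k=0$ for all $k<\mu$ and $c_\mu\le\epsilon$.

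*Proof.* Apply Lemma 12 to $\mathcal V_k=\mathcal K_k\cap\ker\phi$. Rank-nullity gives $\pi_k=\rho_k-c_k$. Multiplying a row by $\sigma$ raises the order by one and preserves row reducedness, (5) and $R_2(\lambda)v=0$. So the pair is admissible if and only if
$$\sum_k(g-\rho_k+c_k)_+\le n.\tag{6}$$
For real $\lambda$, the chain (4) gives $\sum_kc_k\le1$, which proves the first claim.

If $n=n_{\min}$, then (6) holds exactly when each summand equals $(g-\rho_k)_+$. This means $c_k=0$ for $k<\mu$ and $\pi_k\ge g$ for $k\ge\mu$. As $\pi_k$ is nondecreasing, the latter condition is $c_\mu\le\epsilon$. ∎

It remains to eliminate $v$. For fixed $\lambda$, let
$$U_k=\{v\in\mathbb C^{q_2}\mid f_2(\lambda)v=0\text{ for all }f\in\mathcal K_k\}.$$
Let $E_k$ be the real vector space of the complex-linear functionals $v\mapsto f_2(\lambda)v$ on $U_{k-1}$, with $f\in\mathcal K_k$. Define $E_k^0\subseteq E_k$ in the same way from $\mathcal K_k^0$. Consider the condition
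$$\dim E_k^0\le1\quad\text{and}\quad \mathrm iE_k^0\subseteq E_k.\tag{$C_k$}$$
For real $\lambda$, the space $U_{k-1}$ has a real basis, on which these functionals are real. Then $(C_k)$ simply says $E_k^0=0$.

**Theorem 14.** Let $\mathcal W$ be any finite noise-free dataset from a system with known order $n$ and input cardinality $m$. It is informative for reconstructibility if and only if $n_{\min}=n$ and, for every $\lambda\in\mathbb C\setminus\{0\}$, condition $(C_k)$ holds for $0\le k<\mu$ together with the following:

- if $\epsilon=0$: $(C_\mu)$ holds and $U_\mu=0$;
- if $\epsilon=1$: $E_\mu^0=0$ and $\dim E_\mu=\dim U_{\mu-1}$;
- if $\epsilon\ge2$: $U_{\mu-1}=0$.

*Proof.* By Lemma 13, we may assume $n_{\min}=n$. Fix $\lambda$.

*Step 1.* We claim that $(\lambda,v)$ is admissible if and only if either
$$v\in U_{k-1}\quad\text{and}\quad E_k^0v=E_kv\ne0\tag{7}$$
for some $k<\mu$, or
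$$v\in U_{\mu-1}\quad\text{and}\quad\dim E_\mu v-\dim E_\mu^0v\le\epsilon.\tag{8}$$
If $v\in U_{\mu-1}$, then $c_k=0$ for all $k<\mu$, and Lemma 13 reduces to (8).

Otherwise, let $k<\mu$ be the first index with $\phi(\mathcal K_k)\ne0$. Admissibility requires $c_k=0$, which is (7). Conversely, (7) and (4) give
$$\phi(\mathcal K_{k+1}^0)\supseteq\phi(\mathcal K_k^0)+\lambda\phi(\mathcal K_k^0)=\mathbb F.$$
Then every $c_j$ vanishes, and the pair is admissible.

*Step 2.* We claim that, for each $k$, (7) has no solution $v\in\mathbb F^{q_2}$ if and only if $(C_k)$ holds. For real $\lambda$, both statements say $E_k^0=0$.

Let $\lambda$ be nonreal. The map $\eta\mapsto\Im\eta$ is a real-linear bijection from the complex dual of $U_{k-1}$ onto its real dual. There are three cases.

- If $E_k^0=0$, then (7) has no solution and $(C_k)$ holds.
- If $\dim E_k^0\ge2$, choose real-independent $\eta,\eta'\in E_k^0$. They are either complex-independent or nonreal multiples of each other. In both cases, some $v\in U_{k-1}$ has $\eta(v)=1$ and $\eta'(v)\notin\mathbb R$. Then $E_k^0v=\mathbb C$, so $v$ solves (7), and $(C_k)$ fails.
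- Suppose $E_k^0=\mathbb R\eta$ with $\eta\ne0$. After multiplying $v$ by a complex scalar, (7) asks for $E_kv\subseteq\mathbb R$ and $\eta(v)\ne0$. Equivalently, $\Im\eta'(v)=0$ for all $\eta'\in E_k$, while $\Im(\mathrm i\eta(v))\ne0$. By real duality, such a $v$ exists exactly when $\mathrm i\eta\notin E_k$.

*Step 3.* We determine when (8) has no nonzero solution.

If $\epsilon=0$, then (8) says that either $v\in U_\mu$ or (7) holds with $k=\mu$. Step 2 gives the stated condition.

If $\epsilon\ge\dim\mathbb F$, then (8) only says $v\in U_{\mu-1}$. This settles $\epsilon\ge2$. It also settles $\epsilon=1$ with real $\lambda$: there $\dim E_\mu\le\frac12\dim U_{\mu-1}$, so the stated condition is equivalent to $U_{\mu-1}=0$.

Finally, let $\epsilon=1$ and let $\lambda$ be nonreal. Then (8) has no nonzero solution exactly when $E_\mu^0v=0$ and $E_\mu v=\mathbb C$ for all nonzero $v\in U_{\mu-1}$. The first requirement is $E_\mu^0=0$. After rescaling $v$, the second says that the functionals $\Im\eta$, $\eta\in E_\mu$, have no common nonzero null vector. This is $\dim E_\mu=\dim U_{\mu-1}$. ∎

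**Remark 15.** Only finitely many $\lambda$ need to be checked. Let $\Omega$ be the finite set of points where the $w_2$ columns of a basis matrix of some $\mathcal K_k$ or $\mathcal K_k^0$, $k\le\mu$, fall below their normal rank. Outside $\Omega$, the statements $E_k^0=0$ and $U_k=0$ do not depend on $\lambda$. At a real point, the test consists of such statements. So it suffices to check $\Omega\setminus\{0\}$ and one nonzero real point outside $\Omega$.

A failed test shows that the data cannot certify reconstructibility. It does not show that the true system lacks it.

## V. Deadbeat observer design from arbitrary finite data

To design an observer, we need laws shared by all members of $\Sigma$. Put $\mu'=\mu$ if $\epsilon=0$, and $\mu'=\mu-1$ otherwise. Let the rows of $F_k(\sigma)$ be a real basis of $\mathcal K_k$. Let $a_k$, monic or zero, generate the ideal
$$\{a\in\mathbb R[\sigma]\mid a\,\mathcal K_k^0\subseteq\mathbb R[\sigma]\,\mathcal K_{k-1}\},$$
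where $\mathbb R[\sigma]\mathcal K_{k-1}$ is the module generated by $\mathcal K_{k-1}$. Define
$$\widehat R=\mathrm{col}\,(a_0F_0,\ a_0a_1F_1,\ \dots,\ a_0\cdots a_{\mu'}F_{\mu'}),\tag{9}$$
which has no rows if $\mu'=-1$.

**Lemma 16.** Let $n_{\min}=n$.

(a) The rows of $\widehat R$ annihilate every member of $\Sigma$.

(b) Suppose a polynomial row $f$ lies in the $\mathbb R[\sigma^{\pm1}]$-row span of the matrix $R$ of every member of $\Sigma$. Then $f(\lambda)\in\operatorname{rowspan}_{\mathbb C}\widehat R(\lambda)$ for all $\lambda\ne0$.

*Proof.* Fix a member with matrix $R$ and module $\mathcal M$. By Lemma 12, its largest row degree is $\mu$, and it has exactly $\rho_k$ rows of degree at most $k$ whenever $k\le\mu'$.

(a) Subtracting shifts of these rows removes the coefficient of $\sigma^k$ from any element of $\mathcal K_k$. Thus $\mathcal K_k\subseteq\mathcal M+\mathcal K_k^0$, and so $a_k\mathcal K_k\subseteq\mathcal M+\mathbb R[\sigma]\mathcal K_{k-1}$. Induction gives $a_0\cdots a_k\mathcal K_k\subseteq\mathcal M$ for $k\le\mu'$.

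(b) Write $f=xR$ with $x$ Laurent, and fix $\lambda\ne0$. Let $k\in\{-1,\dots,\mu'\}$ be the largest index with $(a_0\cdots a_k)(\lambda)\ne0$, and put $\mathcal I=\{i\mid\nu_i>k\}$. The rows $r_i$ with $i\notin\mathcal I$ lie in $\mathcal K_k$. It therefore suffices to prove
$$x_i(\lambda)=0\quad\text{for all }i\in\mathcal I.\tag{10}$$

Suppose $x_i(\lambda)\ne0$ for some $i\in\mathcal I$. Then $k<\mu$, and we choose a row $u$ as follows.

- *Case A: $k<\mu'$.* Here $a_{k+1}(\lambda)=0$. There is $u\in\mathcal K_{k+1}^0$ such that $au\in\mathbb R[\sigma]\mathcal K_k$ forces $a(\lambda)=0$. Otherwise, a product over a basis of $\mathcal K^0_{k+1}$ would be a multiple of $a_{k+1}$ that does not vanish at $\lambda$.
- *Case B: $k=\mu'=\mu-1$.* Here $\rho_\mu>g$. Choose $u\in\mathcal K_\mu$ of degree $\mu$ such that $\mathrm{col}(R,u)$ is row reduced.

Let $\alpha\in\mathbb R^g$ be a column supported on $\mathcal I$. In both cases, $R+\alpha u$ is row reduced with the same row degrees, and it satisfies (5). So it represents a member of $\Sigma$, and $f=x^\alpha(R+\alpha u)$ for a Laurent row $x^\alpha$. With $\beta_\alpha=x^\alpha\alpha$, this reads
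$$(x-x^\alpha)R=\beta_\alpha u.\tag{11}$$
For the unit vector $\alpha=e_i$, we have $\beta_\alpha\ne0$. Indeed, $\beta_\alpha=0$ would give $x^\alpha=x$ and hence $\beta_\alpha=x_i\ne0$. So $u$ lies in the rational row span of $R$, which rules out Case B.

In Case A, write $u=a^{-1}bR$. Here $b$ is a polynomial row, and $a$ is monic and coprime to the greatest common divisor of the entries of $b$. By (11), $x-x^\alpha=\beta_\alpha b/a$. Coprimeness shows that $\beta_\alpha/a$ is a Laurent polynomial. Multiplying by $\alpha$ gives $x\alpha=(\beta_\alpha/a)(a+b\alpha)$. Thus
$$a+b\alpha\ \text{ divides }\ x\alpha\ \text{ in }\mathbb R[\sigma^{\pm1}].\tag{12}$$

Since $\deg u\le k$, (1) gives $\deg b_j<\deg a$ for $j\in\mathcal I$. Suppose $b_j\ne0$ for such a $j$. The polynomials $a+\tau b_j$, $\tau\ne0$, are distinct, monic and of equal degree. They are therefore pairwise nonassociate in $\mathbb R[\sigma^{\pm1}]$, and cannot all divide a nonzero element.

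Taking $\alpha=\tau e_j$ in (12) now gives $x_j=0$. As $x_i\ne0$, the same argument shows that $b_i=0$. Taking $\alpha=e_i+\tau e_j$ then shows that every $a+\tau b_j$ divides $x_i$, which is impossible.

Hence $b_j=0$ for all $j\in\mathcal I$. It follows that $au=bR\in\mathbb R[\sigma]\mathcal K_k$, so $a(\lambda)=0$. But (12) with $\alpha=e_i$ says that $a$ divides $x_i$. This contradicts $x_i(\lambda)\ne0$ and proves (10). ∎

**Theorem 17.** Let $\mathcal W$ be any finite noise-free dataset from a system with known order $n$ and input cardinality $m$. It is informative for DBO design if and only if $n_{\min}=n$ and $\widehat R_2$ is right monomic. In that case, any polynomial solution of $X\widehat R_2=\sigma^NI$ gives a consistent DBO $X\widehat R=[-P\ \ \sigma^NI]$ for every member of $\Sigma$.

*Proof.* (If) By Lemma 16(a), every member satisfies $\sigma^Nw_2=Pw_1$.

(Only if) A common DBO $Q\widehat w_2=Pw_1$ makes every member reconstructible, so $n_{\min}=n$ by Lemma 13. By Lemma 4, we may apply Lemma 16(b) to each row of $[-P\ \ Q]$. Hence $\operatorname{rank}\widehat R_2(\lambda)\ge\operatorname{rank}Q(\lambda)=q_2$ for all $\lambda\ne0$. ∎

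Unless some record is short, the polynomials $a_k$ need not be computed.

**Corollary 18.** Let $n_{\min}=n$, and suppose that every record has at least $n$ samples. Let $k_0\in\{-1,\dots,\mu'\}$ be the largest index such that
$$\operatorname{rank}G_k=\operatorname{rank}H_{k-1}\quad\text{for }1\le k\le k_0.$$
Then $\widehat R$ may be replaced by $F_{k_0}$ in Theorem 17. Moreover, the common DBOs with square $Q$ are exactly the polynomial matrices
$$[-P\ \ Q]=X(\sigma^{\pm1})F_{k_0}(\sigma)$$
with $X$ Laurent and $Q$ square monomic.

*Proof.* The rank equality means $\mathcal K_k^0=\mathcal K_{k-1}$, so $a_k=1$ for $k\le k_0$. Suppose that $k_0<\mu'$ and $a_{k_0+1}\ne0$. Fix a member $\ker R$, and let $R'$ consist of the rows of $R$ of degree at most $k_0$.

By Lemma 16(a) and (1), $\mathcal K_{k_0}$ lies in the row module of $R'$. So each $u\in\mathcal K_{k_0+1}^0$ lies in the rational row span of $R'$. Cramer's rule gives $au\in\mathcal M$, where $a$ is a nonzero maximal minor of $R'$, or $a=1$ if $R'$ has no rows. Since $R$ also has a row of degree $\mu>k_0$, we have $\deg a\le n-k_0-1$.

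Extend the $j$th record to a trajectory $w\in\ker R$. The sequence $u(\sigma)w$ is annihilated by $a(\sigma)$, and its first $T_j-k_0\ge n-k_0-1$ values vanish. So it vanishes identically. As this holds for every record, $u\in\mathcal K_{k_0}$, which contradicts the maximality of $k_0$.

Therefore $k_0=\mu'$ or $a_{k_0+1}=0$, and $\widehat R$ and $F_{k_0}$ have the same row module. In the proof of Lemma 16(b), we then have $k=k_0$ for every $\lambda\ne0$. So (10) gives $x_i=0$ whenever $\nu_i>k_0$, and every common DBO with square $Q$ has the stated form.

Conversely, take a matrix of that form. The operator $Q(\sigma)$ is surjective, so an estimate $\widehat w_2$ exists. If $\sigma^NX$ is polynomial, Lemma 16(a) gives $\sigma^NQ(w_2-\widehat w_2)=0$ on every member. Multiplying by the adjugate of $Q$ shows that the error vanishes after a fixed time. ∎

**Algorithm 1:** *DBO design from arbitrary noise-free data*

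*Input:* $\mathcal W$, $n$ and $m$.

*Output:* A consistent DBO for all of $\Sigma$, or the conclusion that no common DBO exists.

1. Compute $\rho_k$, $\mu$, $\epsilon$ and $n_{\min}$. If $n_{\min}<n$, report that no common DBO exists.
2. Form $\widehat R$ from (9), or from Corollary 18 when it applies. If $\widehat R$ has no nonzero row, report that no common DBO exists.
3. Replace $\widehat R$ by a row reduced basis of its row module, and compute its threshold $\kappa$ from (3).
4. Solve the linear equations (2) with $R=\widehat R$ and $k=\kappa$, for $N=0,\dots,\kappa$. Return $X\widehat R$ for any solution. If there is none, report that no common DBO exists.

Theorems 7 and 17 show that the algorithm is correct.

## VI. Examples

**Example 1** (design without identification). Let $n\ge3$, $w_1=(y_1,y_2)$ and $w_2=z$, with
$$\sigma z=y_1,\qquad\sigma^{n-1}y_2=z.$$
Record one trajectory on $[0,2n-1]$, in which $y_1$, $z$ and $y_2$ are unit pulses at times $n-2$, $n-1$ and $2n-2$.

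Then $\rho_0=0$. For $1\le k\le n-2$, the windows ending at $n-2$ and $2n-2$ force the $y_1$ and $y_2$ coefficients of $\sigma^k$ in $\mathcal K_k$ to vanish. So $\rho_k=1$ for these $k$, which gives $\mu=n-1$ and $n_{\min}=n$. Also $\operatorname{rank}G_1=\operatorname{rank}H_0=3$, so $k_0\ge1$. Corollary 18 therefore certifies the DBO $\sigma\widehat z=y_1$.

The test of [1] does not apply, because $H_{2n}$ has no columns. Identification is also impossible, because $\sigma^{n-1}y_2=z+\alpha y_2$ fits the record for every real $\alpha$.

**Example 2** (existence without design). Let $q_1=q_2=m=n=1$, and record $(y,z)=(0,1),(0,0),(1,1)$, with $y$ measured. Then $\Sigma$ consists of the systems $\sigma z=(\sigma+\alpha)y$, $\alpha\in\mathbb R$, and each admits a DBO. However, $\mathcal K_0=0$ and $\mathcal K_1^0\ne0$. So $\widehat R=0$, and there is no common DBO. The two notions in Definition 11 are thus different.

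**Example 3** (nonreal modes). Let $q_1=q_2=1$, $m=0$ and $n=5$, with $y$ measured. Take the two records
$$y=(0,0,0,-1),\ z=(0,1,0,-1)\qquad\text{and}\qquad y=(0,0,1,0,0,0),\ z=0.$$
Then $(\rho_0,\dots,\rho_3)=(0,0,1,2)$, and $\Sigma$ consists of the systems
$$(\sigma^2+1)z=0,\qquad\sigma^3y+(\sigma+\alpha)z=0,\qquad\alpha\in\mathbb R.$$
All are reconstructible, since $\pm\mathrm i+\alpha\ne0$. At $\lambda=\mathrm i$, we find $E_3^0=\mathbb R$ and $E_3=\mathbb C$. So $(C_k)$ cannot be simplified to $E_k^0=0$ at nonreal points.

## VII. Conclusion

We determined the exact worst-case depth of the local reconstructibility test in terms of the row degrees, answering the question in [1, Remark 13]. The same test gives the least settling time and the least preview of a DBO. For noise-free data with known order and input cardinality, we also characterised the datasets that guarantee a DBO and those that determine one. Noisy data, and the effect of further prior knowledge such as controllability, remain for future work.
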